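\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep,topsep=2pt}

\newcommand{\FP}{\mathsf{FP}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\ptime}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\Sig}{\Sigma^{\mathsf{P}}_2}
\newcommand{\Pitwo}{\Pi^{\mathsf{P}}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\title{Direct Proofs for the Complexity of\\ Probabilistic Abduction in Fuzzy Logic}
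\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flaminio, Inoue, and Kozhemiachenko classified the complexity of solution recognition and existence for abduction in the fuzzy probabilistic logic $\FP$ and in two clausal fragments whose events form variable-disjoint chains. We give a short, direct proof of this classification in their setting, where the permitted probability values are listed in the input. The proof uses no earlier theorem about abduction or fuzzy logic. Translations between logics are replaced by two operations on models: moving mass from one world to another, and taking maxima and minima of probabilities. The first operation also shows that recognising entailment-minimal solutions in the full language is $\Pitwo$-complete. Hence the $\DP$ upper bound stated for that task fails unless the polynomial hierarchy collapses.
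\end{abstract}

\section{Introduction}\label{sec:intro}

Abduction asks which assumptions would account for something that has been observed. Given a theory $\Gamma$ and an observation $\delta$, one looks for a permitted assumption $\eta$ such that $\Gamma$ and $\eta$ are jointly satisfiable and entail $\delta$ \citep{EG95}. If $\delta$ reports how often an event happens, then $\eta$ should speak about probabilities too.

\paragraph{Probabilistic Logics}
Reasoning with linear constraints on probabilities is in $\np$, because a satisfiable system has a model with few worlds \citep{GKP88,FHM90}. \citet{HGE95} treat the probability of an event as a truth degree and combine such degrees with the connectives of {\L}ukasiewicz logic. The $\np$ bound extends to this setting \citep{HT01,Fla07}.

\paragraph{Complexity of Abduction}
Solution existence in classical logic is $\Sig$-complete \citep{EG95}. It is $\np$-complete for Horn theories \citep{SL90}, and polynomial for theories made of unit clauses, binary implications, and negative clauses when the observation is a variable \citep{CZ06}. \citet{IK25} obtained analogous bounds for {\L}ukasiewicz logic and some of its fragments.

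\paragraph{Abduction in $\FP$}
\citet{FIK26}, henceforth FIK, introduced abduction in the fuzzy probabilistic logic $\FP$. A \emph{sufficient} solution bounds the probabilities of some hypotheses, and a \emph{full} solution specifies a whole distribution. Their main result is the classification in Table~\ref{tab:main}. We know of no proof of it other than theirs.

That proof passes through other logics. The lower bounds for sufficient solutions come from an embedding of {\L}ukasiewicz abduction, whose hardness comes in turn from classical abduction. The simple clause fragment (PSC) is solved by a translation back into {\L}ukasiewicz abduction. The short cover-free fragment (SPCF) is translated into classical abduction, with a long case analysis of interval endpoints, and then solved by a theorem of \citet{CZ06}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Task & Full language & PSC & SPCF\\
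\midrule
Recognition, sufficient & $\DP$-complete (1) & $\ptime$-complete (7) & in $\ptime$\\
Recognition, full & in $\ptime$ (2) & in $\ptime$ (2) & in $\ptime$ (2)\\
Existence, sufficient & $\Sig$-complete (3) & $\np$-complete (8) & in $\ptime$ (9)\\
Existence, concise full & $\np$-complete (4) & $\np$-complete (8) & $\np$-complete (9)\\
\bottomrule
\end{tabular}
\caption{The classification, with FIK's theorem numbers. The unnumbered entry is a by-product of our proof. Permitted values are listed in the input; in both fragments, the events form variable-disjoint chains.}
\label{tab:main}
\end{table}

\paragraph{Contributions}
We prove all of Table~\ref{tab:main} by arguing directly about distributions (Theorems~\ref{thm:main}, \ref{thm:psc}, and~\ref{thm:spcf}). There are two simplifications.
\begin{enumerate}
\item Mass can be moved between two worlds that the premises cannot tell apart (Proposition~\ref{prop:move}). This gives the $\DP$ and $\Sig$ lower bounds in a few lines each, the latter with an empty theory.
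\item Over chains of events, a set of probability bounds is satisfiable as soon as any two of them are (Proposition~\ref{prop:chain}). The proof is one max--min formula. It replaces the endpoint analysis, and SPCF abduction becomes graph reachability.
\end{enumerate}
Not every step is new. The $\np$ bound for satisfiability is the standard argument, which we include in full. FIK's arguments for full solutions are already direct, and we keep them in compressed form.

We also treat FIK's two kinds of preferred solutions (Theorem~\ref{thm:preferred}). Here one statement needs correcting. Their Theorem~6 says that recognising entailment-minimal solutions in the full language is $\DP$-complete; we show that it is $\Pitwo$-complete. The following example contains the reason.

\begin{example}\label{ex:alarm}
A log shows that an alarm never rings unless there is both smoke and a high temperature. One explanation is that the alarm never rings. A weaker one has two parts: it never rings without smoke, and it never rings without a high temperature. Neither part explains the log alone.
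\end{example}

The proofs are in Appendices~\ref{app:general} and~\ref{app:fragments}. We do not discuss FIK's separate results on most likely explanations.

\section{The Logic $\FP$}\label{sec:logic}

\emph{Events} are classical formulas over $\{\neg,\wedge,\vee\}$. A \emph{term} is a conjunction of variables and negated variables. We write $\Var(\cdot)$ for the set of variables occurring in an expression.

\begin{definition}[Syntax and semantics]\label{def:semantics}
A \emph{probabilistic literal} is an expression $\Prob(\phi)\diamond c$, where $\phi$ is an event, $c\in\mathbb{Q}\cap[0,1]$, and ${\diamond}\in\{\leq,<,>,\geq\}$. \emph{Formulas} are built from probabilistic literals and \emph{atoms} $\Prob(\phi)$ with $\neg,\triangle,\odot,\oplus,\rightarrow$.

A \emph{world} is a truth assignment to the finitely many variables under consideration. A \emph{model} is a probability distribution $\mu$ on worlds, and $\mu(\phi)$ is the mass of the worlds satisfying $\phi$. The value of $\Prob(\phi)$ is $\mu(\phi)$. The value of $\Prob(\phi)\diamond c$ is $1$ if $\mu(\phi)\diamond c$, and $0$ otherwise. The connectives act on values by
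\begin{gather*}
\neg x=1-x,\qquad \triangle x=1\text{ if }x=1,\qquad \triangle x=0\text{ if }x<1,\\
x\odot y=\max(0,x+y-1),\qquad x\oplus y=\min(1,x+y),\qquad x\rightarrow y=\min(1,1-x+y).
\end{gather*}
A model \emph{satisfies} a formula if it gives it value $1$. We write $\Gamma\models\delta$ if every model of $\Gamma$ satisfies $\delta$.
\end{definition}

Thus $\Gamma\models\delta$ iff $\Gamma\cup\{\neg\triangle\delta\}$ is unsatisfiable. Also, $\mu$ satisfies $\Prob(\phi)$ iff $\phi$ holds in every world of positive mass.

\begin{convention}
In formulas, $\bot$ has constant value $0$, and $\Prob(\phi)\approx c$ abbreviates $(\Prob(\phi)\leq c)\odot(\Prob(\phi)\geq c)$. A bar denotes the complement of a classical or probabilistic literal; for instance, the complement of $\Prob(\phi)\geq c$ is $\Prob(\phi)<c$. The \emph{point mass} on a world gives that world probability~$1$.
\end{convention}

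We use two facts from \citet{Sch86}. First, a point in the convex hull of a set in $\mathbb{R}^m$ is a convex combination of at most $m+1$ points of that set (Carath\'eodory). Second, rational linear programming takes polynomial time (Khachiyan). This also decides systems with strict inequalities: replace each $s<t$ by $s+\varepsilon\leq t$, add $\varepsilon\leq1$, and test whether the maximum of $\varepsilon$ exists and is positive.

Our reductions start from the following standard problems.
\begin{itemize}
\item Satisfiability of a classical formula, even in CNF, is $\np$-complete \citep{Coo71}.
\item Deciding whether $\phi$ is satisfiable and $\psi$ is valid is $\DP$-complete \citep{PY84}. Here $\DP$ consists of the intersections of an $\np$ language with a $\conp$ language.
\item Truth of $\exists X\forall Y\phi$ is $\Sig$-complete \citep{Sto76,Wra76}. We may assume that $X\neq\varnothing$ and that $X,Y$ partition $\Var(\phi)$.
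\item Derivability of a variable from definite Horn clauses is $\ptime$-complete under logspace reductions \citep[see][]{DEGV01}.
\end{itemize}

\section{Abduction Problems in $\FP$}\label{sec:abduction}

The notions in this section are due to FIK.

\begin{definition}
An \emph{abduction problem} is a tuple $\PP=\langle\Gamma,\delta,\HH,\VV\rangle$. The \emph{theory} $\Gamma$ is a finite set of formulas, and the \emph{observation} $\delta$ is a formula. The \emph{hypotheses} $\HH$ form a finite set of terms over $\Var(\Gamma\cup\{\delta\})$, and $\VV=\{0,\frac1n,\ldots,1\}$ is the set of \emph{values}. We write $\EE[\PP]$ for the set consisting of the hypotheses and all $\phi$ such that $\Prob(\phi)$ occurs in $\Gamma\cup\{\delta\}$.
\end{definition}

The set $\VV$ is listed in the input, as it is for FIK, whose polynomial reductions enumerate it. So the set $\Lit(\PP)$ of all literals $\Prob(h)\diamond c$ with $h\in\HH$ and $c\in\VV$ has polynomial size. We identify a $\odot$-conjunction of probabilistic literals with the set of its conjuncts, since the two have the same models.

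\begin{definition}[Solutions]\leavevmode
\begin{itemize}
\item A \emph{sufficient solution} is a non-empty $\eta\subseteq\Lit(\PP)$ such that $\Gamma\cup\eta$ is satisfiable and entails $\delta$.
\item A \emph{complete term} is a formula $\theta=\bigodot_{i=1}^k\Prob(\tau_i)\approx c_i$, where the terms $\tau_i$ describe distinct worlds over $\Var(\PP)$, and the $c_i\in\VV$ sum to $1$. It is a \emph{full solution} if $\Gamma\cup\{\theta\}$ is satisfiable and entails $\delta$. It is \emph{concise} if $k\leq|\EE[\PP]|+1$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:formal}
Write $a$, $s$, and $t$ for the alarm, smoke, and high temperature. Example~\ref{ex:alarm} becomes
\[
\big\langle\varnothing,\ \Prob(\neg a\vee(s\wedge t)),\ \{a,\ a\wedge\neg s,\ a\wedge\neg t\},\ \{0,1\}\big\rangle.
\]
Both $\eta=\{\Prob(a)\leq0\}$ and $\zeta=\{\Prob(a\wedge\neg s)\leq0,\ \Prob(a\wedge\neg t)\leq0\}$ are sufficient solutions.
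\end{example}

\section{Complexity in the Full Language}\label{sec:general}

We need one statement for the upper bounds and one for the lower bounds. The first is known, and its proof follows \citet{GKP88}, \citet{FHM90}, and \citet{HT01}.

\begin{proposition}\label{prop:np}
Satisfiability of finite sets of formulas is in $\np$. Hence entailment is in $\conp$.
\end{proposition}

\begin{proposition}[Moving mass]\label{prop:move}
Let $\Delta\models\Prob(\psi)$ and $\Var(\Delta)\subseteq X$. If a world $w$ has positive mass in some model of $\Delta$, then $\psi$ holds in every world that agrees with $w$ on $X$.
\end{proposition}

\subsection{Recognition and Existence of Solutions}\label{ssec:main}

Proposition~\ref{prop:move} extracts a classical witness from any solution, whatever inequalities the solution uses. In particular, $\exists X\forall Y\phi$ is true exactly when $\Prob(\phi)$ can be explained from the empty theory with hypotheses $X$. Reductions from quantified Boolean formulas are standard in classical abduction \citep{EG95,CST12}; the point here is that no intermediate logic is needed.

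\begin{theorem}\label{thm:main}
For abduction problems in the full language:
\begin{enumerate}
\item recognising sufficient solutions is $\DP$-complete;
\item whether a complete term $\theta$ is a full solution to $\PP$ is decidable in time polynomial in the size of $\PP$ and $\theta$;
\item existence of sufficient solutions is $\Sig$-complete;
\item existence of concise full solutions is $\np$-complete.
\end{enumerate}
\end{theorem}

\subsection{Preferred Solutions}\label{ssec:preferred}

FIK compare full solutions by entropy and sufficient solutions by logical strength.

\begin{definition}
The \emph{entropy} of $\bigodot_i\Prob(\tau_i)\approx c_i$ is $-\sum_{c_i>0}c_i\log_2c_i$. Let $\PP$ contain $m$ distinct atoms. A full solution is \emph{concise entropy-maximal} (CEM) if no full solution listing at most $m+1$ worlds has greater entropy. A sufficient solution $\eta$ is \emph{entailment-minimal} if no sufficient solution $\zeta$ is \emph{strictly weaker}, that is, has $\eta\models\zeta$ and $\zeta\not\models\eta$.
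\end{definition}

\begin{theorem}\label{thm:preferred}
For abduction problems in the full language:
\begin{enumerate}
\item recognising CEM solutions is $\conp$-complete;
\item recognising entailment-minimal solutions is $\Pitwo$-complete.
\end{enumerate}
\end{theorem}

Item~1 is FIK's Theorem~5. Item~2 implies the $\DP$-hardness in their Theorem~6. It also shows that the $\DP$-membership claimed there would give $\Pitwo\subseteq\DP\subseteq\Sig$, and so collapse the polynomial hierarchy. Their membership test replaces one literal by one weaker literal. In Example~\ref{ex:formal}, it tries $\Prob(a)<1$, $\Prob(a\wedge\neg s)\leq0$, and $\Prob(a\wedge\neg t)\leq0$. None is a solution, so the test accepts $\eta$, although $\zeta$ is strictly weaker.

\section{Complexity in Fragments of $\FP$}\label{sec:fragments}

Both fragments restrict the events in the same way.

\begin{definition}\label{def:chain}
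A finite set of events is \emph{chained positive} if each member is a non-empty conjunction or disjunction of variables, and the set splits into chains under classical entailment such that different chains share no variable.
\end{definition}

This is the form of the definition that FIK use in their proofs. The pairwise condition printed in their Definition~15 would also admit $\{a,b,a\wedge b\}$, but they expressly exclude this set after their Definition~18.

Call $f\colon E\to[0,1]$ \emph{monotone} if $f(\pi)\leq f(\varrho)$ whenever $\pi$ classically entails $\varrho$.

\begin{proposition}\label{prop:chain}
Let $E$ be chained positive.
\begin{enumerate}
\item A map $f\colon E\to[0,1]$ is monotone iff some model $\mu$ has $\mu(\pi)=f(\pi)$ for all $\pi\in E$.
\item A finite set of probabilistic literals with events in $E$ is satisfiable if all its subsets of size at most two are.
\end{enumerate}
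\end{proposition}

Item~1 is also a lemma of FIK. Item~2 follows because monotone maps are closed under maxima and minima. The argument is the familiar two-point interpolation in lattices \citep[cf.][]{BP75}. Helly properties of this kind are known to govern the tractability of many-valued binary clauses \citep{CCHS10}.

\subsection{Simple Clauses}\label{ssec:psc}

\begin{definition}
A \emph{probabilistic simple clause} (PSC) is a formula $\bigoplus_i\Prob(\sigma_i)\oplus\bigoplus_j\neg\Prob(\tau_j)$. An abduction problem $\PP$ is a \emph{PSC problem} if $\EE[\PP]$ is chained positive and each member of $\Gamma\cup\{\delta\}$ is a PSC or a probabilistic literal.
\end{definition}

Each such formula expresses one linear inequality, so recognition amounts to linear programming. For minimality, Proposition~\ref{prop:chain}(2) leaves only one competitor to test for each literal of the solution. The $\np$-hardness proof for sufficient solutions follows the usual pattern for Horn abduction \citep[cf.][]{SL90}.

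\begin{theorem}\label{thm:psc}
For PSC problems:
\begin{enumerate}
\item recognising sufficient solutions and recognising entailment-minimal solutions are both $\ptime$-complete under logspace reductions;
\item existence of sufficient solutions is $\np$-complete;
\item existence of concise full solutions is $\np$-complete.
\end{enumerate}
\end{theorem}

\subsection{Interval Clauses}\label{ssec:spcf}

\begin{definition}
An abduction problem $\PP$ is a \emph{short probabilistic cover-free} (SPCF) problem if:
\begin{itemize}
\item $\EE[\PP]$ is chained positive and $\delta$ is a probabilistic literal;
\item $\Gamma$ consists of \emph{facts} $\lambda$, \emph{rules} $\lambda\rightarrow\lambda'$, and \emph{constraints} $(\lambda_1\odot\cdots\odot\lambda_k)\rightarrow\bot$, all built from probabilistic literals;
\item $\lambda\oplus\lambda'$ is not valid for any two probabilistic literals $\lambda,\lambda'$ occurring in $\Gamma\cup\{\delta\}$ (\emph{cover-freeness}).
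\end{itemize}
\end{definition}

Cover-freeness says that any two of these literals can be false together. Proposition~\ref{prop:chain}(2) then lets us falsify at once all those that forward chaining does not reach. Every chaining step has one premise, so a solution, if there is one, can be taken to be a single literal. FIK observe this single-literal property for their classical translation.

\begin{theorem}\label{thm:spcf}
For SPCF problems:
\begin{enumerate}
\item recognition and existence of sufficient solutions are decidable in polynomial time;
\item existence of concise full solutions is $\np$-complete.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}

The classification of recognition and existence in $\FP$ follows from linear programming and three elementary propositions about distributions. The same propositions settle entailment-minimality, which is $\Pitwo$-complete in the full language and $\ptime$-complete for PSC problems.

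Propositions~\ref{prop:move} and~\ref{prop:chain} do not depend on the choice of fuzzy connectives, so they may be useful for richer probabilistic logics. It would also be interesting to know which other families of events have the Helly property of Proposition~\ref{prop:chain}(2).

\appendix

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Let $\Delta$ have events $\phi_1,\ldots,\phi_m$. Whether $\mu$ satisfies $\Delta$ depends only on $(\mu(\phi_1),\ldots,\mu(\phi_m))$. This vector is a convex combination of the $0/1$ vectors given by single worlds. By Carath\'eodory's theorem, a satisfiable $\Delta$ therefore has a model concentrated on some worlds $w_0,\ldots,w_m$.

Guess these worlds. Take unknown masses $y_i\geq0$ with $\sum_iy_i=1$, so that $\mu(\phi_j)$ is the sum of those $y_i$ for which $w_i$ satisfies $\phi_j$. Take also an unknown $z_\alpha$ for each subformula $\alpha$ of $\Delta$. Definition~\ref{def:semantics} gives the value of $\alpha$ by at most two affine expressions, with a linear inequality deciding between them. For example, $z_{\beta\oplus\gamma}=z_\beta+z_\gamma$ if $z_\beta+z_\gamma<1$, and $z_{\beta\oplus\gamma}=1$ if $z_\beta+z_\gamma\geq1$. For each $\alpha$, guess the case and record its equation and its inequality, if any. Add $z_\alpha=1$ for all $\alpha\in\Delta$, and test this linear system in polynomial time.

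A model of $\Delta$ on the guessed worlds solves the system for the right choice of cases. Conversely, in any solution, induction on $\alpha$ shows that $z_\alpha$ is the value of $\alpha$ under the masses $y_i$. So these masses form a model of~$\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
Let $w'$ agree with $w$ on $X$, and move the mass of $w$ to $w'$. Events over $X$ keep their probabilities, so the new model satisfies $\Delta$, and hence $\Prob(\psi)$. As $w'$ has positive mass in it, $w'$ satisfies $\psi$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:main}}

For a variable $p$, let $[p]$ denote $\Prob(p)\geq1$ and let $[\neg p]$ denote $\Prob(p)\leq0$. For an assignment $u$ to $X$, put
\[
\eta_u=\{[\ell]\mid \ell\text{ is a classical literal over }X\text{ that is true under }u\}.
\]
A model satisfies $\eta_u$ iff all its worlds of positive mass extend $u$.

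\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} After a syntactic check on $\eta$, recognition consists of one satisfiability test and one entailment test. So it is in $\DP$ by Proposition~\ref{prop:np}.

For hardness, take events $\phi$ and $\psi$, renamed so that they share no variable, and let $p\in\Var(\phi)$. Put
\[
\PP=\langle\{\Prob(\phi)\},\Prob(\psi),\{p\},\{0,1\}\rangle,\qquad\eta=\{\Prob(p)\geq0\}.
\]
If $\phi$ is satisfiable and $\psi$ is valid, then a point mass satisfies $\Gamma\cup\eta$ and every model satisfies $\Prob(\psi)$. So $\eta$ is a solution. Conversely, let $\eta$ be a solution and let $w$ have positive mass in a model of $\Gamma\cup\eta$. Then $w$ satisfies $\phi$, and $\psi$ is valid by Proposition~\ref{prop:move} with $X=\Var(\phi)$.

\emph{Item 2.} A complete term has exactly one model, which it lists. It is a full solution iff this model satisfies $\Gamma\cup\{\delta\}$. Compute the probability of each event by summing over the listed worlds, and then evaluate the formulas. All values are multiples of $\frac1n$ in $[0,1]$, so this takes polynomial time.

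\emph{Item 3.} For membership, guess $\eta\subseteq\Lit(\PP)$ and check it with two calls to an $\np$ oracle. For hardness, map $\exists X\forall Y\phi$ to
\[
\langle\varnothing,\Prob(\phi),X,\{0,1\}\rangle.
\]
If an assignment $u$ to $X$ makes $\forall Y\phi$ true, then $\eta_u$ is a solution. Conversely, let $\eta$ be a solution and let $w$ have positive mass in a model of $\eta$. By Proposition~\ref{prop:move}, the restriction of $w$ to $X$ makes $\forall Y\phi$ true.

\emph{Item 4.} For membership, guess a concise complete term and use Item~2. For hardness, note that complete terms with values in $\{0,1\}$ describe exactly the point masses, and that each point mass has a concise description. Hence:
\begin{equation}\label{eq:point}
\text{if }\VV=\{0,1\},\text{ a concise full solution exists iff some point mass satisfies }\Gamma\cup\{\delta\}.
\end{equation}
So $\langle\varnothing,\Prob(\phi),\Var(\phi),\{0,1\}\rangle$ has a concise full solution iff $\phi$ is satisfiable.
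\end{proof}

\subsection{Proofs of Section~\ref{ssec:preferred}}

\begin{proof}[Proof of Theorem~\ref{thm:preferred}]
\emph{Item 1.} A complete term with non-zero masses $k_i/n$ has entropy $\log_2n-\frac1n\log_2\prod_ik_i^{k_i}$. The product is at most $n^n$ and $\VV$ is listed in the input, so entropies can be compared exactly in polynomial time. To certify that $\theta$ is not CEM, check that it is not a full solution, or guess a full solution with at most $m+1$ worlds and greater entropy. By Theorem~\ref{thm:main}(2), this gives membership in $\conp$.

For hardness, take an event $\phi$ and a fresh variable $q$. Let $\tau$ be the conjunction of $q$ and all variables of $\phi$. Then $\Prob(\tau)\approx1$ is a full solution of entropy $0$ to
\[
\langle\varnothing,\Prob(\tau\vee(\neg q\wedge\phi)),\{q\},\{0,\tfrac12,1\}\rangle.
\]
If $\phi$ is unsatisfiable, the observation has no other model. Otherwise, splitting the mass equally between $\tau$ and a world of $\neg q\wedge\phi$ gives a full solution with two worlds and entropy $1$. So $\Prob(\tau)\approx1$ is CEM iff $\phi$ is unsatisfiable.

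\emph{Item 2.} The complement is in $\Sig$: with an $\np$ oracle, check that $\eta$ is not a solution, or guess $\zeta\subseteq\Lit(\PP)$ and check that it is a strictly weaker solution.

For hardness, take $\exists X\forall Y\phi$ and a fresh variable $a$. Put
\[
\HH=\{a\}\cup\{a\wedge x,\ a\wedge\neg x\mid x\in X\},\qquad
\PP=\langle\varnothing,\Prob(\neg a\vee\phi),\HH,\{0,1\}\rangle.
\]
Then $\eta=\{\Prob(a)\leq0\}$ is a solution. We show that a strictly weaker solution exists iff $\exists X\forall Y\phi$ is true.

Suppose that $u$ makes $\forall Y\phi$ true. Let $\zeta$ consist of $\Prob(a\wedge\ell)\leq0$ for all classical literals $\ell$ over $X$ that are false under $u$. Clearly $\eta\models\zeta$. In a model of $\zeta$, every world of positive mass that satisfies $a$ extends $u$, and so satisfies $\phi$. Thus $\zeta\models\Prob(\neg a\vee\phi)$. The point mass on a world that extends $u$ and makes $a$ true satisfies $\zeta$ but not $\eta$. So $\zeta$ is a strictly weaker solution.

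Conversely, let $\zeta$ be a solution with $\zeta\not\models\eta$. Some model of $\zeta$ then gives positive mass to a world $w$ satisfying $a$. By Proposition~\ref{prop:move}, every world agreeing with $w$ on $X\cup\{a\}$ satisfies $\neg a\vee\phi$, and hence $\phi$. So $\exists X\forall Y\phi$ is true.
\end{proof}

\section{Proofs of Section~\ref{sec:fragments}}\label{app:fragments}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
\emph{Item 1.} The probabilities in any model are monotone. Conversely, let $f$ be monotone. It suffices to treat one chain, since we can then take the product of the models of the chains. As $f$ agrees on equivalent events, keep one from each equivalence class. List them as $\pi_1,\ldots,\pi_m$, from strongest to weakest. Add a contradiction $\pi_0$ with $f(\pi_0)=0$ and a tautology $\pi_{m+1}$ with $f(\pi_{m+1})=1$.

No event of $E$ is contradictory or valid. So for each $0\leq i\leq m$, some world $w_i$ satisfies $\pi_{i+1}\wedge\neg\pi_i$. Give it mass $f(\pi_{i+1})-f(\pi_i)\geq0$. The masses sum to $1$. Since $w_i$ satisfies $\pi_j$ iff $i<j$, the probability of $\pi_j$ telescopes to $f(\pi_j)$.

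\emph{Item 2.} Let $S\neq\varnothing$ be the set of literals. For all $\lambda,\kappa\in S$, choose a model $\mu_{\lambda\kappa}$ of $\{\lambda,\kappa\}$, and put
\[
f(\pi)=\max_{\lambda\in S}\,\min_{\kappa\in S}\,\mu_{\lambda\kappa}(\pi)\qquad(\pi\in E).
\]
This map is monotone, so by Item~1 it comes from a model. If $\lambda\in S$ is a lower bound on $\Prob(\pi)$, strict or not, then $\min_\kappa\mu_{\lambda\kappa}(\pi)$ meets that bound, and $f(\pi)$ is at least as large. If $\kappa\in S$ is an upper bound on $\Prob(\pi)$, then $\max_\lambda\mu_{\lambda\kappa}(\pi)$ meets it, and $f(\pi)$ is at most as large. So the model satisfies $S$.
\end{proof}

\begin{lemma}\label{lem:lp}
For PSCs and probabilistic literals whose events all lie in one chained positive set, satisfiability of finite sets and entailment from finite sets are decidable in polynomial time.
\end{lemma}

\begin{proof}
Take an unknown $f(\pi)\in[0,1]$ for each event and write down the monotonicity inequalities. Classical entailment between conjunctions and disjunctions of variables is read off from their sets of variables. By Proposition~\ref{prop:chain}(1), the solutions are exactly the maps that come from models. A PSC is satisfied iff $\sum_if(\sigma_i)+\sum_j(1-f(\tau_j))\geq1$. Thus satisfying, or failing to satisfy, a PSC or a literal is one linear inequality, and linear programming applies.
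\end{proof}

In the reductions below, $\phi=C_1\wedge\cdots\wedge C_m$ is a CNF with $m\geq1$ and non-empty clauses. All events used in these reductions are single variables, so they form chained positive sets.

\subsection{Proofs of Section~\ref{ssec:psc}}

For a classical clause $C$, obtain the PSC $C^\oplus$ by replacing each variable $p$ with $\Prob(p)$ and $\vee$ with $\oplus$. A model $\mu$ satisfies $C^\oplus$ iff $\sum_{\ell\in C}\mu(\ell)\geq1$. In particular, the point mass on $w$ satisfies $C^\oplus$ iff $w$ satisfies $C$.

\begin{proof}[Proof of Theorem~\ref{thm:psc}]
\emph{Item 1.} Sufficient solutions are recognised in polynomial time by Lemma~\ref{lem:lp}. Given a sufficient solution $\eta$, the same lemma lets us compute, for each $\lambda\in\eta$,
\[
\zeta_\lambda=\{\kappa\in\Lit(\PP)\mid\eta\models\kappa\text{ and }\kappa\not\models\lambda\}.
\]
It suffices to show that $\eta$ is entailment-minimal iff no $\zeta_\lambda$ is a solution.

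Suppose that $\zeta_\lambda$ is a solution. It is non-empty and satisfiable, and each of its members is satisfiable together with $\bar\lambda$. By Proposition~\ref{prop:chain}(2), $\zeta_\lambda\cup\{\bar\lambda\}$ is satisfiable. So $\zeta_\lambda$ is strictly weaker than $\eta$. Conversely, let $\zeta$ be a strictly weaker solution. Then $\zeta\not\models\lambda$ for some $\lambda\in\eta$, and so $\zeta\subseteq\zeta_\lambda$. Hence $\Gamma\cup\zeta_\lambda\models\delta$. Any model of $\Gamma\cup\eta$ satisfies $\Gamma\cup\zeta_\lambda$, so $\zeta_\lambda$ is a solution.

For hardness, take a set $\Phi$ of definite Horn clauses and a variable $g$. Put
\[
\PP=\langle\{C^\oplus\mid C\in\Phi\},\Prob(g),\{g\},\{0,1\}\rangle,\qquad\eta=\{\Prob(g)\geq0\}.
\]
By induction on derivations, every variable derivable from $\Phi$ has probability $1$ in every model of the theory. The point mass on the least model of $\Phi$ satisfies the theory and gives all other variables probability $0$. So $\eta$ is a solution iff $g$ is derivable. Since $\eta$ is valid, it is entailment-minimal whenever it is a solution. The reduction uses logarithmic space.

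\emph{Item 2.} For membership, guess $\eta\subseteq\Lit(\PP)$ and use Item~1. For hardness, take the CNF $\phi$ and fresh variables $q_1,\ldots,q_m,g$. Let $\PP=\langle\Gamma,\Prob(g),\Var(\phi),\{0,1\}\rangle$, where
\[
\Gamma=\{(\bar\ell\vee q_j)^\oplus\mid 1\leq j\leq m,\ \ell\in C_j\}\cup\{(\neg q_1\vee\cdots\vee\neg q_m\vee g)^\oplus\}.
\]
Suppose that $u$ satisfies $\phi$. Then $\Gamma\cup\eta_u$ forces probability $1$ on every $q_j$, and hence on $g$. It is satisfied by the point mass on the extension of $u$ that makes all fresh variables true. So $\eta_u$ is a solution.

Conversely, let $\eta$ be a solution and $\mu$ a model of $\eta$. Take the product distribution $\nu$ with
\[
\nu(p)=\mu(p)\ \text{ for }p\in\Var(\phi),\qquad\nu(q_j)=\max_{\ell\in C_j}\mu(\ell),\qquad\nu(g)=\min_j\nu(q_j).
\]
It satisfies $\Gamma\cup\eta$, so $\nu(g)=1$. Thus every $C_j$ contains a literal $\ell$ with $\mu(\ell)=1$, and any world of positive $\mu$-mass satisfies $\phi$.

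\emph{Item 3.} Membership follows from Theorem~\ref{thm:main}(4). Let $g$ be fresh. By~\eqref{eq:point}, the PSC problem $\langle\{C_1^\oplus,\ldots,C_m^\oplus\},\Prob(g),\{g\},\{0,1\}\rangle$ has a concise full solution iff $\phi$ is satisfiable.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:spcf}}

\begin{proof}[Proof of Theorem~\ref{thm:spcf}]
\emph{Item 1.} Let $A$ be the set of probabilistic literals occurring in $\Gamma\cup\{\delta\}$. On $A\cup\Lit(\PP)$, draw an edge from $\lambda$ to $\lambda'$ if $\lambda\models\lambda'$ or if $\lambda\rightarrow\lambda'$ is a rule of $\Gamma$. For non-empty $\eta\subseteq\Lit(\PP)$, let $K$ consist of $\eta$, the facts, and all literals reachable from them. Every model of $\Gamma\cup\eta$ satisfies $K$. We claim that $\eta$ is a solution iff
\begin{enumerate}[label=(\alph*)]
\item $K$ is satisfiable and no constraint has all its literals in $K$, and
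\item $\delta\in K$.
\end{enumerate}
If (a) fails, then $\Gamma\cup\eta$ is unsatisfiable. So assume (a), and consider
\[
K\cup\{\bar\lambda\mid\lambda\in A\setminus K\}.
\]
Two members of $K$ are jointly satisfiable by (a). Two complements are jointly satisfiable by cover-freeness. A member $\kappa$ of $K$ and a complement $\bar\lambda$ are jointly satisfiable, since otherwise $\kappa\models\lambda$ and so $\lambda\in K$. By Proposition~\ref{prop:chain}(2), the whole set has a model $\nu$.

A literal of $A$ holds in $\nu$ iff it belongs to $K$. Hence $\nu$ satisfies $\eta$, the facts, and the rules by the definition of $K$, and the constraints by (a). So $\nu$ is a model of $\Gamma\cup\eta$. If $\delta\notin K$, then $\nu$ falsifies $\delta$; if $\delta\in K$, then $\Gamma\cup\eta\models\delta$. This proves the claim.

By Lemma~\ref{lem:lp}, we can build the graph and test (a) and (b) in polynomial time. This settles recognition. If $\eta$ is a solution, then $\delta$ is reachable from a fact or from one member of $\eta$. So (b) holds for some singleton $\{\lambda\}\subseteq\eta$. Condition (a) is preserved when $K$ shrinks, so $\{\lambda\}$ is a solution too. To decide existence, it therefore suffices to test each member of $\Lit(\PP)$.

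\emph{Item 2.} Membership follows from Theorem~\ref{thm:main}(4). For hardness, take the CNF $\phi$ and a fresh variable $g$. Let $\PP=\langle\Gamma,[g],\{g\},\{0,1\}\rangle$, where
\[
\Gamma=\Big\{\Big(\bigodot_{\ell\in C_j}[\bar\ell\,]\Big)\rightarrow\bot\ \Big|\ 1\leq j\leq m\Big\}.
\]
The uniform distribution falsifies all literals $[p]$ and $[\neg p]$ at once, so $\PP$ is an SPCF problem. The point mass on $w$ satisfies $\Gamma\cup\{[g]\}$ iff $w$ satisfies $\phi\wedge g$. By~\eqref{eq:point}, $\PP$ has a concise full solution iff $\phi$ is satisfiable.
\end{proof}

\end{document}
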